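# Optimal Richness for Consistent Three-Way Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rich a three-way clustering algorithm can be under Kleinberg's Scale Invariance and Consistency axioms. We prove that the attainable ranges are exactly the non-empty antichains of an order that extends the refinement of partitions. It follows that the existence theorem of Campagner and Ciucci fails, as stated, on four or more objects, and we give two replacements for it. The first keeps Consistency: a cubic-time algorithm attains all but $T_n^{1/4+o(1)}$ of the $T_n$ three-way clusterings of $n$ objects with non-empty cores, and the exponent $1/4$ is optimal. The second allows abstention after a transformation and attains every non-trivial three-way clustering.

**Keywords:** Three-way clustering · Rough clustering · Clustering axioms · Antichains

## 1 Introduction

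A clustering method turns pairwise dissimilarities into groups of objects. As there is usually no ground truth to compare with, such methods are often assessed through the axioms that they obey.

Kleinberg [10] proved that no *hard* clustering method is at once scale invariant, rich and consistent. Later work obtained positive results by fixing the number of clusters [17], by axiomatizing quality measures [1], or by weakening Consistency [5,14]. Others changed the type of output. Culbertson et al. [6] attain all flag covers, but at a fixed scale. Kuroda et al. [11] recently showed that hierarchical analogues of the three axioms are compatible; there, a transformation must preserve the strengthened partition, while the rest of the hierarchy may change.

For *three-way* clustering [16], in which a cluster has a certain core and an uncertain fringe, the study was begun by Campagner and Ciucci [3]. Their main theorem asserts that an exponential-time algorithm is scale invariant, consistent and *almost rich*. They ask whether all non-trivial three-way clusterings can be attained, what the greatest attainable range is otherwise, and whether the exponential cost can be avoided.

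In this article we characterize all attainable ranges, which shows that their theorem needs a correction. We then prove that *almost all* three-way clusterings with non-empty cores can be attained in cubic time, with the optimal exponent in the number of exceptions. In contrast, a scale invariant and consistent hard algorithm attains only a vanishing fraction of the partitions. Section 2 recalls the axioms and the three-way formalism, Sect. 3 contains the results and their proofs, and Sect. 4 lists some open problems.

## 2 Background

### 2.1 Axioms for Hard Clustering

Let $X$ be a set of $n\ge 3$ objects, $E$ the set of unordered pairs of distinct objects, and $m=|E|$. A *distance* is a function $d:E\to(0,\infty)$; as in [3,10], the triangle inequality is not required. Subsets $G\subseteq E$ are viewed as graphs on $X$, and $\kappa(G)$ is the number of connected components. We write $[d\le t]=\{e\in E:d(e)\le t\}$, and similarly $[d<t]$. Running times count arithmetic operations and comparisons.

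Let $\Pi(X)$ be the set of partitions of $X$, and $\Pi_k(X)$ the set of those with $k$ blocks. The partitions with $1$ or $n$ blocks are *trivial*. A distance $d'$ is a *$\pi$-transformation* of $d$ if $d'\le d$ inside the blocks of $\pi$ and $d'\ge d$ across them. For an algorithm $c$ mapping distances to partitions, Kleinberg's axioms are the following.

**Axiom 1 (Scale Invariance).** *$c(\alpha d)=c(d)$ for all $d$ and all $\alpha>0$.*

**Axiom 2 (Richness).** *$Range(c)=\Pi(X)$.*

**Axiom 3 (Consistency).** *$c(d')=c(d)$ whenever $d'$ is a $c(d)$-transformation of $d$.*

**Theorem 1 ([10]).** *A non-empty set of partitions is the range of an algorithm satisfying Axioms 1 and 3 iff it is an antichain under refinement.*

Such antichains are small. Canfield [4] bounds their size by $O(n^{0.03})\max_k|\Pi_k(X)|$, and $\max_k|\Pi_k(X)|=n^{-1/2+o(1)}|\Pi(X)|$ by [7]. We use these facts only for comparison.

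### 2.2 Three-Way Clustering and Almost Richness

A *cluster* is a pair $(Core_i,Fringe_i)$ of disjoint subsets of $X$ whose union, the *support*, is non-empty. A *three-way clustering* $\mathcal O$ is a set of clusters whose supports cover $X$, and in which each core is disjoint from all other supports. This includes rough clusterings [12] and *orthopartitions* [2], where every fringe object lies in at least two fringes. Three-way and interval-set clusterings in the strict sense [15,16] are those whose cores are all non-empty.

The set $\Sigma(\mathcal O)$ consists of the partitions obtained by assigning each object to one cluster whose support contains it. An object lying in exactly one fringe may instead form a block by itself. Following [3], we represent $\mathcal O$ by $\Sigma(\mathcal O)$, so clusterings with the same $\Sigma$ are identified. We write $\mathbb O(X)$ for the set of all three-way clusterings, and $\mathbb T(X)$ for those that can be written with non-empty cores.

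A partition $\pi$ is identified with the *hard* clustering having $\Sigma=\{\pi\}$, as in [3, Proposition 1]. The *vacuous* clustering $\mathcal O_v$ has $\Sigma(\mathcal O_v)=\Pi(X)$. A three-way clustering is *non-trivial* if it is not a trivial partition. A *three-way algorithm* maps distances to $\mathbb O(X)$, and Axiom 1 applies to it unchanged.

**Axiom $2_{tw}$ (Almost Richness [3]).** *Every non-trivial partition is in $Range(c)$, and every partition is in $\Sigma(c(d))$ for some $d$.*

The existence theorem [3, Theorem 4] states that some three-way algorithm satisfies Scale Invariance, Almost Richness and Consistency.

## 3 Richness of Consistent Three-Way Clustering

We first make Consistency precise for outputs with fringes, since [3] does not formally define their transformations. Let $P(\mathcal O)$ be the set of pairs contained in a core, and $Q(\mathcal O)$ the set of pairs contained in a support. These are the pairs that are together in *every* partition of $\Sigma(\mathcal O)$ and in *some* partition of $\Sigma(\mathcal O)$, respectively. The pairs in $U(\mathcal O)=Q(\mathcal O)\setminus P(\mathcal O)$ are *undecided*.

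If $|U(\mathcal O)|\le1$, then the members of $\Sigma(\mathcal O)$, viewed as sets of pairs, are just $P(\mathcal O)$ and $Q(\mathcal O)$. In this case $P$ and $Q$ determine $\mathcal O$.

**Definition 1.** A distance $d'$ is an *$\mathcal O$-transformation* of $d$ if it is a $\pi$-transformation of $d$ for every $\pi\in\Sigma(\mathcal O)$. Equivalently,
$$d'\le d\ \text{ on } Q(\mathcal O),\qquad d'\ge d\ \text{ outside } P(\mathcal O).\tag{1}$$

Thus pairs that are surely together may approach, pairs that are surely apart may recede, and undecided pairs keep their distance.

**Axiom $3_{tw}$ (Consistency).** *$c(d')=c(d)$ whenever $d'$ is a $c(d)$-transformation of $d$.*

At a hard output this is exactly Axiom 3. The possible ranges are governed by the following strict partial order.

**Definition 2.** For $\mathcal O\ne\mathcal O'$, write $\mathcal O\prec\mathcal O'$ if $Q(\mathcal O)\subseteq P(\mathcal O')$, that is, if every partition in $\Sigma(\mathcal O)$ refines every partition in $\Sigma(\mathcal O')$.

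The next proof builds on Kleinberg's proof of Theorem 1, including his sum-of-pairs objective. The new ingredient is the choice of weights on undecided pairs.

**Theorem 2.** *A non-empty set $R\subseteq\mathbb O(X)$ is the range of an algorithm satisfying Axioms 1 and $3_{tw}$ iff it is an antichain for $\prec$.*

*Proof. Necessity.* Let $c(d)=\mathcal O$, $c(d')=\mathcal O'$ and $Q(\mathcal O)\subseteq P(\mathcal O')$. By Axiom 1 we may assume $d\le d'$ everywhere. Let $d''$ equal $d$ on $Q(\mathcal O)$ and $d'$ elsewhere. By (1), $d''$ is both an $\mathcal O$-transformation of $d$ and an $\mathcal O'$-transformation of $d'$. Hence $\mathcal O=c(d'')=\mathcal O'$.

*Sufficiency.* Fix linear orders on $R$ and $E$, and distinct rationals $t_{\mathcal O}\in[1,2]$ for $\mathcal O\in R$. If $|U(\mathcal O)|\ge2$, let $v_{\mathcal O}=(t_{\mathcal O},1/t_{\mathcal O},1,\dots,1)$, indexed by $U(\mathcal O)$. Otherwise let $v_{\mathcal O}\equiv1$. Put $\eta=1/(8m)$, $r(\mathcal O)=|P(\mathcal O)|+|Q(\mathcal O)|$, and
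$$w_{\mathcal O}(e)=\begin{cases}1&e\in P(\mathcal O),\\ \eta^{r(\mathcal O)}v_{\mathcal O}(e)&e\in U(\mathcal O),\\ 0&e\notin Q(\mathcal O),\end{cases}\qquad \Phi_{\mathcal O}(d)=\sum_{e\in E}w_{\mathcal O}(e)d(e).$$
All weights lie in $[0,1]$. Let $c(d)$ be the first $\mathcal O\in R$ minimizing $\Phi_{\mathcal O}(d)$. Axiom 1 holds by linearity.

If $d'$ is an $\mathcal O$-transformation of $d$, then for every $\mathcal O'\in R$,
$$\sum_{e}\big(w_{\mathcal O'}(e)-w_{\mathcal O}(e)\big)\big(d'(e)-d(e)\big)\ge0.$$
Indeed, both factors are non-positive on $P(\mathcal O)$, both are non-negative outside $Q(\mathcal O)$, and the second vanishes on $U(\mathcal O)$. So no difference $\Phi_{\mathcal O'}-\Phi_{\mathcal O}$ decreases, and Axiom $3_{tw}$ holds.

It remains to attain a given $\mathcal O\in R$. Write $P,Q,U,r,t$ for its data, and use primes for those of another $\mathcal O'\in R$. Let $d_\varepsilon$ equal $\varepsilon$ on $P$, $1/v_{\mathcal O}$ on $U$, and $1/\varepsilon$ outside $Q$. As $\varepsilon\to0$, we have $\Phi_{\mathcal O}(d_\varepsilon)\to\ell:=\eta^r|U|$.

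If $Q'\not\subseteq Q$, then $\Phi_{\mathcal O'}(d_\varepsilon)\to\infty$. Suppose $Q'\subseteq Q$. Since $R$ is an antichain, $Q'\not\subseteq P$, so there is a pair $e\in Q'\cap U$. In particular $r\ge1$ and $\ell\le1/8$. There are three cases.

- If $P'\not\subseteq P$, then $P'$ meets $U$, and $\Phi_{\mathcal O'}(d_\varepsilon)\ge1/2>\ell$.
- If $P'\subseteq P$ and $(P',Q')\ne(P,Q)$, then $r'\le r-1$ and $e\in U'$. Hence $\Phi_{\mathcal O'}(d_\varepsilon)\ge\eta^{r-1}/4=2m\eta^r>\ell$.
- If $(P',Q')=(P,Q)$, then $|U|\ge2$ because $\mathcal O'\neq\mathcal O$. Hence $\Phi_{\mathcal O'}(d_\varepsilon)\ge\eta^r(t'/t+t/t'+|U|-2)>\ell$.

These lower bounds do not depend on $\varepsilon$, so $c(d_\varepsilon)=\mathcal O$ for small $\varepsilon$. $\square$

**Corollary 1.** *If $n\ge4$, no three-way algorithm satisfies Axioms 1, $2_{tw}$ and $3_{tw}$. This remains true if Consistency is required only at inputs with a hard output.*

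*Proof.* Consider the partitions whose only non-singleton blocks are $\{x,y\}$ and $\{x,y,z\}$, respectively. Both are non-trivial, so both are in the range. The first refines the second, and the necessity argument above uses Consistency only at these two outputs. $\square$

**Remark.** *Thus [3, Theorem 4] cannot hold as stated, however fringes are treated. Its proof asserts Consistency, restricted to core objects, without an argument. Restricting the permitted changes to core objects does not help, because every object of a hard output is in a core. We consider restricting the conclusion in Theorem 5.*

By Theorem 2, every singleton is a range while $\mathbb O(X)$ is not, so no range is greatest under inclusion. We now show that a range can nevertheless contain almost all of $\mathbb T(X)$, even for an efficient algorithm.

Call a set a *simplex* of a graph $H$ if it is a clique and equals the closed neighbourhood $N_H[x]$ of some object $x$. Graphs whose edges are covered by simplices are the upper bound graphs of [13]. We need the following elementary facts.

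**Lemma 1.** *(a) If $N_H[x]$ is a simplex, then $x$ lies in no other simplex. (b) If $\mathcal O$ has non-empty cores, the simplices of $Q(\mathcal O)$ are exactly its supports. (c) In time $O(n^3)$ one can list the simplices and the edges that they cover.*

*Proof.* (a) If $x$ lies in a simplex $N_H[y]$, then each of the two cliques contains both $x$ and $y$, so each contains the other.

(b) The closed neighbourhood of $x$ is the union of the supports containing $x$. If there is only one, as for any core object, it is a clique. If there are several, it contains objects of two different cores, and these are not adjacent.

(c) Inspect all pairs in each of the $n$ neighbourhoods. $\square$

For $1\le j\le n-1$, let $h_j(d)=\min\{t:\kappa([d\le t])\le j\}$ be the single-linkage merge heights. Equivalently,
$$h_j(d)=t\iff\kappa([d<t])>j\ge\kappa([d\le t]).\tag{2}$$

Algorithm 1 combines single linkage stopped at $k$ clusters [10,17] with the classical use of cliques as overlapping clusters [9]. If the dendrogram has a clear gap at level $k$, it returns a partition. Otherwise it leaves the pairs near that level undecided, so that no permitted transformation can move its thresholds. In that case $k$ sets the scale and need not be the number of clusters.

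**Algorithm 1.** Three-Way Single Linkage

```
Require: distance d; integer k with 2 ≤ k ≤ n−1
  a := h_k(d);  b := h_{k−1}(d)
  if b > 2a then return the partition into components of [d ≤ a]
  L := pairs whose ends are connected in [d < b/2]
  H := L ∪ [d ≤ 2a]
  δ := 0 on L, and min(d, 2a) outside L
  for each component C of H do
      if the simplices of H inside C cover all edges of H inside C
          then select these simplices
          else select C
  for each selected set S do
      V_S := objects of S lying in no other selected set
      x_S := the x ∈ V_S minimizing the sum of δ(x,y) over y ∈ S∖{x}
             (ties broken by a fixed order on X)
      Core_S := {x_S} ∪ {y ∈ V_S : {x_S,y} ∈ L}
      Fringe_S := S ∖ Core_S
  return the clusters (Core_S, Fringe_S)
```

**Theorem 3.** *Algorithm 1 runs in time $O(n^3)$ and satisfies Axioms 1 and $3_{tw}$. Its range is exactly*
$$R_k=\Pi_k(X)\cup\{\mathcal O\in\mathbb T(X):\kappa(Q(\mathcal O))<k<\kappa(P(\mathcal O))\},$$
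*and each member of $R_k$ is returned on a non-empty open set of distances.*

*Proof.* The time bound follows from a minimum spanning tree computation and Lemma 1(c). Scaling $d$ scales $a$, $b$ and $\delta$ and leaves $L$ and $H$ unchanged, which gives Axiom 1. Below, primes denote the quantities computed from a transformation $d'$ of $d$.

*The case $b>2a$.* For $a\le t<b$, the graph $[d\le t]$ has exactly $k$ components, namely the blocks of the output $\pi$. So $\pi\in R_k$, and all pairs across blocks have $d\ge b$.

If $d'$ is a $\pi$-transformation of $d$, the same blocks are the components of $[d'\le t]$ for $a\le t<b$. Hence $a'\le a$ and $b'\ge b>2a'$. The graph $[d'\le a']$ is contained in $[d'\le a]$ and has at most $k$ components, so the output is again $\pi$.

*The case $b\le2a$.* The selected sets cover $X$ and all edges of $H$, and each $V_S$ is non-empty by Lemma 1(a). So the output $\mathcal O$ lies in $\mathbb T(X)$. Since $L$ is a disjoint union of cliques,
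$$P(\mathcal O)\subseteq L\subseteq H\subseteq Q(\mathcal O).\tag{3}$$
As $b/2\le a\le b\le2a$, Eq. (2) gives $\kappa(L)\ge\kappa([d<a])>k$ and $\kappa(H)\le\kappa([d\le b])<k$. Thus $\mathcal O\in R_k$.

Let $d'$ be an $\mathcal O$-transformation of $d$. By (1) and (3), $d'\le d$ on $H$ and $d'\ge d$ outside $L$. Therefore, for $b/2\le t\le2a$,
$$[d<t]\subseteq[d'<t]\subseteq[d<t]\cup L,\qquad[d\le t]\subseteq[d'\le t]\subseteq[d\le t]\cup L.$$
The ends of each pair in $L$ are already connected in $[d<t]$. So replacing $d$ by $d'$ does not change the components of either threshold graph.

Taking $t=a$ and $t=b$ in (2) gives $a'=a$ and $b'=b$. Then $t=b/2$ gives $L'=L$, and $t=2a$ gives $H'=H$. Finally, $d'=d$ on $H\setminus L$ and $d'\ge d>2a$ outside $H$, so $\delta'=\delta$. The output depends only on $L$, $H$ and $\delta$, and is therefore unchanged.

*The range.* For $\pi\in\Pi_k(X)$, take $d=1$ inside blocks and $d=3$ across them. Then $a=1$, $b=3$, and the output is $\pi$.

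Now let $\mathcal O$ have non-empty cores and satisfy $\kappa(Q(\mathcal O))<k<\kappa(P(\mathcal O))$. Define
$$d(e)=\begin{cases}1/2&e\in P(\mathcal O),\\2&e\in U(\mathcal O)\text{ and $e$ contains a core object},\\3&e\in U(\mathcal O)\text{ and $e$ contains no core object},\\7&e\notin Q(\mathcal O).\end{cases}$$
Then $a,b\in\{2,3\}$, so $b<2a$, $L=P(\mathcal O)$ and $H=Q(\mathcal O)$. By Lemma 1(b), the selected sets are the supports of $\mathcal O$.

Consider a support $S$ with $p\ge1$ core objects and $f$ fringe objects. Its core is contained in $V_S$. The sum that defines $x_S$ equals $2f$ at a core object and $2p+3(f-1)$ at a fringe object. The latter is strictly larger unless $p=f=1$. Whenever $x_S$ is a core object, $Core_S$ is the correct core.

The only other possibility is that $S=\{x,y\}$ meets no other support, and that $(\{y\},\{x\})$ is returned instead of $(\{x\},\{y\})$. This does not change $\Sigma$, so the output is $\mathcal O$.

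In both constructions the relevant inequalities are strict, and $a$ and $b$ are continuous in $d$. The same output is therefore returned near $d$. $\square$

We can now prove the main result. The count in its first step is of the kind used for minimal covers [8].

**Theorem 4.** *Let $T_n=|\mathbb T(X)|$. With $k=\lceil n/2\rceil$, Algorithm 1 attains all but at most $T_n^{1/4+o(1)}$ members of $\mathbb T(X)$. Conversely, every three-way algorithm satisfying Axioms 1 and $3_{tw}$, whatever its running time, misses at least $T_n^{1/4-o(1)}$ of them.*

*Proof. The size of $\mathbb T(X)$.* The family of cores can be chosen in at most $(n+1)^n$ ways. Given $j$ cores and $f$ remaining objects, the fringes can be chosen in at most $2^{jf}$ ways. Moreover,
$$j+f=\kappa(P(\mathcal O)),\qquad\text{so}\qquad jf\le\kappa(P(\mathcal O))^2/4\le n^2/4.\tag{4}$$

For a set $Y$ of $s\ge2$ objects, define a family $\mathcal F(Y)\subseteq\mathbb T(Y)$ as follows. Fix $\lceil s/2\rceil$ singleton cores, and put each other object in an arbitrary non-empty set of fringes. Different choices give different graphs $Q$, so
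$$|\mathcal F(Y)|=\big(2^{\lceil s/2\rceil}-1\big)^{\lfloor s/2\rfloor}\ge2^{s^2/4-O(s)}.\tag{5}$$
Thus $T_n=2^{n^2/4+O(n\log n)}$.

*Upper bound.* A clustering in $\mathbb T(X)\setminus R_k$ has $\kappa(P)\le k$ or $\kappa(Q)\ge k$. By (4), at most $(n+1)^n2^{k^2/4}$ are of the first kind.

For the second kind, fix the cores and the components of $Q$, in at most $(n+1)^{2n}$ ways. Suppose the $i$-th component contains $j_i\ge1$ cores and $f_i$ fringe objects. Then
$$\sum_i(j_i-1)+\sum_if_i\le n-\kappa(Q)\le n-k.$$
A fringe object can belong only to clusters in its own component. The number of possible object–fringe incidences is therefore
$$\sum_ij_if_i\le n+\Big(\sum_i(j_i-1)\Big)\Big(\sum_if_i\Big)\le n+\frac{(n-k)^2}{4}.$$
For $k=\lceil n/2\rceil$, the two kinds together number at most $2^{n^2/16+O(n\log n)}=T_n^{1/4+o(1)}$.

*Lower bound.* Let $n\ge4$, and split $X$ into sets $Y$ and $Z$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Form a family $\mathcal A$ by adding the clusters $(\{z\},\emptyset)$, $z\in Z$, to each member of $\mathcal F(Y)$. Form $\mathcal B$ by adding the cluster $(Y,\emptyset)$ to each member of $\mathcal F(Z)$.

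Let $\mathcal O\in\mathcal A$ and $\mathcal O'\in\mathcal B$. All pairs of $Q(\mathcal O)$ lie in $Y$, and $P(\mathcal O')$ consists of all pairs in $Y$. Also $\mathcal O\ne\mathcal O'$, since $P(\mathcal O)=\emptyset$. Hence $\mathcal O\prec\mathcal O'$. By Theorem 2, the range misses all of $\mathcal A$ or all of $\mathcal B$. By (5), each family has at least $2^{n^2/16-O(n)}=T_n^{1/4-o(1)}$ members. $\square$

**Remark.** *The treatment of undecided pairs in Definition 1 matters.*

*Suppose that they were also allowed to increase freely. The necessity argument of Theorem 2, with $d''=d$ on $P(\mathcal O)$ and $d''=d'$ elsewhere, would then force $\mathcal O=\mathcal O'$ whenever $P(\mathcal O)\subseteq P(\mathcal O')$. No range could be larger than the largest range of a hard algorithm.*

*If instead only distances between core objects may change, there are fewer transformations. All our existence results then remain valid, but we do not claim the lower bound of Theorem 4 for that weaker axiom.*

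We finally return to Almost Richness. By Corollary 1, keeping it requires a weaker form of Consistency, even at hard outputs. Cohen-Addad et al. [5] excuse a change of output when the number of clusters changes. The three-way setting offers a narrower exception, namely abstention.

**Axiom $3_c$ (Cautious Consistency).** *$c(d')\in\{c(d),\mathcal O_v\}$ whenever $d'$ is a $c(d)$-transformation of $d$.*

For hard algorithms this is again Axiom 3. In general, it implies that objects lying in cores both before and after a transformation are grouped in the same way. Part (i) below attains, under this axiom, the generalized Almost Richness proposed in [3, Eq. (15)]. Part (ii) uses the persistence of separation gaps, which also underlies the separation methods of [11].

**Theorem 5.** *There are algorithms satisfying Axioms 1, $2_{tw}$ and $3_c$ with the following ranges:*

*(i) all non-trivial members of $\mathbb O(X)$, and no larger range is possible;*

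*(ii) $\mathcal O_v$ and all non-trivial orthopartitions with non-empty cores, with running time $O(n^3)$.*

*Proof.* Both ranges imply Axiom $2_{tw}$. The only $\mathcal O_v$-transformation of $d$ is $d$ itself, so Axiom $3_c$ needs checking only at the other outputs.

(i) For each non-trivial $\mathcal O\ne\mathcal O_v$, let
$$W_{\mathcal O}=\Big\{u\in\mathbb R^E:\ \sum_eu(e)=0,\ \ u<0\text{ on }P(\mathcal O),\ \ u>0\text{ outside }Q(\mathcal O)\Big\}.$$
This set is non-empty: either an undecided coordinate can absorb the sum, or $\mathcal O$ is a non-trivial partition and both signs are prescribed. It is an open cone in a space of dimension $m-1\ge2$, so it contains infinitely many unit vectors.

Choose pairwise distinct unit vectors $u_{\mathcal O}\in W_{\mathcal O}$. For some rational $\theta\in(0,1)$,
$$\langle u_{\mathcal O},u_{\mathcal O}\rangle>\theta>\langle u_{\mathcal O'},u_{\mathcal O}\rangle\qquad\text{whenever }\mathcal O'\ne\mathcal O.$$
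Replace them by nearby rational vectors in the same cones, keeping these inequalities. Say that $d$ *supports* $\mathcal O$ if $\sum_eu_{\mathcal O}(e)\log_2d(e)>\theta$. After clearing denominators, this is a comparison of two monomials in the distances. Return $\mathcal O$ if it is the only supported clustering, and $\mathcal O_v$ otherwise.

The sum is invariant under scaling and cannot decrease under an $\mathcal O$-transformation. This gives Axioms 1 and $3_c$. The distance $d(e)=2^{u_{\mathcal O}(e)}$ yields $\mathcal O$, and a constant distance yields $\mathcal O_v$.

If an algorithm returns a trivial partition $\pi$ at $d$, then every distance is a multiple of a $\pi$-transformation of $d$. Under Axioms 1 and $3_c$, its range is then contained in $\{\pi,\mathcal O_v\}$. So the range in (i) cannot be enlarged.

(ii) Sort the distinct values of $d$, and call two consecutive values $s<s'$ a *gap* if $s'\ge2s$. If there is exactly one gap, and the simplices of $G=[d\le s]$ cover all edges of $G$, return these simplices as supports. The core of each consists of its objects that lie in no other simplex. In all other cases return $\mathcal O_v$.

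This rule is scale invariant and takes time $O(n^3)$. By Lemma 1(a), a non-vacuous output $\mathcal O$ is an orthopartition with non-empty cores. It is non-trivial because $Q(\mathcal O)=G$ is neither $\emptyset$ nor $E$.

An $\mathcal O$-transformation increases no distance in $G$ and decreases none outside $G$. So a gap still separates $G$ from its complement, and the new output is $\mathcal O$ or $\mathcal O_v$.

Conversely, a non-trivial orthopartition $\mathcal O$ with non-empty cores has at least two clusters, and $\emptyset\ne Q(\mathcal O)\ne E$. By Lemma 1(b), it is returned when $d=1$ on $Q(\mathcal O)$ and $d=2$ elsewhere. A constant distance yields $\mathcal O_v$. $\square$

The two replacements of the existence theorem make different compromises. The algorithms of Theorem 5 reach every non-trivial partition, but they abstain on many inputs. Algorithm 1 always returns non-empty cores and never changes its answer under a transformation. In exchange, it gives up a vanishing fraction of $\mathbb T(X)$, which includes the hard partitions outside $\Pi_k(X)$.

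## 4 Conclusion

We characterized the ranges of scale invariant and consistent three-way algorithms as antichains, and thereby corrected the existence theorem of [3]. Under Consistency, the least possible number of unattained clusterings with non-empty cores is $T_n^{1/4+o(1)}$, and cubic time suffices to achieve it. Under Cautious Consistency, only the two trivial partitions need be excluded. The following questions remain open:

- What is the exact size of the largest antichain of $(\mathbb T(X),\prec)$? Our bounds on the size of its complement differ by a factor $2^{O(n\log n)}$.
- Can almost all of $\mathbb T(X)$ still be attained if undecided distances may vary between their original minimum and maximum?
- Which further axioms single out Algorithm 1, in the way that [17] characterizes single linkage?
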